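# The price of introspection for cautious and bold distributed belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cautious and bold distributed belief pool the information of agents who may contradict one another. Even for KD45 agents, the cautious notion can fail both forms of introspection, while the bold one can fail negative introspection and can endorse both a formula and its negation. For each of these four failing properties, this paper studies the largest class of KD45 frames on which it does hold. For cautious positive introspection, validity on this class is undecidable exactly when there are at least three agents. For bold negative introspection, it is undecidable with four or more agents and decidable with at most two; the case of three is left open. In the undecidable cases, adding the property as an axiom also gives an undecidable logic, and validity on the finite frames of the class is not recursively enumerable. The other two classes have decidable logics for every finite number of agents, even though, on KD45 frames, cautious negative introspection implies cautious positive introspection.

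## 1 Introduction

In doxastic logic, an agent's beliefs are usually taken to be consistent and both positively and negatively introspective. This gives the system KD45 (Fagin et al. 1995). Groups of such agents need not be KD45 believers themselves (Ågotnes and Wáng 2021). For instance, the *distributed* belief of a group becomes trivial as soon as two of its members contradict each other.

Lindqvist, Velázquez-Quesada and Ågotnes (2024) propose two remedies. A group believes $\varphi$ *cautiously* if all its maximally consistent subgroups believe $\varphi$ distributively, and *boldly* if at least one does. They then determine which properties pass from the agents to the group. For KD45 agents, cautious belief keeps consistency and loses both forms of introspection. Bold belief keeps positive introspection and loses the other two properties. Assuming reflexivity restores all four, but it also erases the difference between the new notions and the standard one.

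How far can these preservation results be improved? For each lost property there is a best possible class, namely that of *all* KD45 frames on which the property holds. This paper shows that two of the four classes have undecidable logics: the one for cautious positive introspection, from three agents on, and the one for bold negative introspection, from four agents on. The same holds for every subclass that retains the finite frames. Thus, in these cases, a preservation result for a class of KD45 frames with a decidable logic must leave out some finite frames that have the property. The lower bounds hold already for the bold language, the weakest of the three that Lindqvist et al. compare. All other cases but one are shown to be decidable.

The reason for the undecidability is that group introspection forces certain agents to be right about the beliefs of those they disagree with. One agent's beliefs then become a *function* of another's, and two chains of such functions provide the axes of a grid.

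The closest earlier question is that of Bonanno and Nehring (2000), who identify what negative introspection for *common* belief demands of KD45 agents. Functionality is a known source of undecidability. Examples are the guarded fragment with functionality statements (Grädel 1999) and the four-variable logic of functional dependence with equality (Grädel and Pützstück 2021). The languages used here have neither equality nor dependence atoms, so the functions must be extracted from introspection, in frames where every group is introspective. The reduction borrows the spy-point idea of Blackburn and Seligman (1995) and the classical method of recursive inseparability (Börger et al. 1997). The positive results are reductions to logics shown decidable by Baltag and van Benthem (2021) and by Grädel et al. (1997).

**Outline.** Section 2 fixes the setting and states one tool for undecidability and one for decidability. Sections 3 and 4 apply them to cautious and to bold belief, and Section 5 collects the results. The appendix contains the proofs of the general propositions.

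## 2 Basic definitions

Fix a finite non-empty set $A$ of agents and a countably infinite set of atoms. A *group* is a non-empty subset of $A$. For distinct agents, $ij$ abbreviates $\{i,j\}$, and similarly for triples.

**Definition 1 (Frame, model).** A *frame* is a non-empty set $W$ with a serial, transitive and Euclidean relation $R_i$ for each $i\in A$. A *model* adds a valuation. Put $C_i(w):=\{u\mid wR_iu\}$ and $C_G(w):=\bigcap_{i\in G}C_i(w)$. The sets $C_i(w)$ are the *$i$-clusters*. Write $w\sim_G u$ if $C_i(w)=C_i(u)$ for all $i\in G$.

All frames in this paper are therefore KD45 frames. The three conditions say exactly that clusters are non-empty and that $u\in C_i(w)$ implies $C_i(u)=C_i(w)$. In particular, two $i$-clusters that meet are equal.

**Definition 2 (Forms of distributed belief; Lindqvist et al. 2024).** A group $H$ is *consistent at $w$* if $C_H(w)\neq\emptyset$. An *mcs of $G$ at $w$* is an inclusion-maximal subgroup of $G$ that is consistent at $w$. Then

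- $w\vDash D_G\varphi$ iff $\varphi$ holds throughout $C_G(w)$;
- $w\vDash D^\forall_G\varphi$ iff $w\vDash D_H\varphi$ for every mcs $H$ of $G$ at $w$;
- $w\vDash D^\exists_G\varphi$ iff $w\vDash D_H\varphi$ for some mcs $H$ of $G$ at $w$.

Write $wR^\forall_Gu$ if $u\in C_H(w)$ for some mcs $H$ of $G$ at $w$. Thus $D^\forall_G$ is the box of $R^\forall_G$.

By seriality, the three modalities for a singleton $\{i\}$ coincide, and they are written $B_i$. They also coincide wherever the group is consistent. Moreover, $B_i\varphi\to D^\exists_{ij}\varphi$ is valid, and where $ij$ is inconsistent we have

$$D^\forall_{ij}\varphi\leftrightarrow(B_i\varphi\wedge B_j\varphi),\qquad D^\exists_{ij}\varphi\leftrightarrow(B_i\varphi\vee B_j\varphi).\tag{1}$$

Let $\mathcal L_\exists$, $\mathcal L_\forall$ and $\mathcal L_D$ extend the propositional language with the modalities $D^\exists_G$, $D^\forall_G$ and $D_G$, respectively. Lindqvist et al. (2024) give computable truth-preserving translations from $\mathcal L_\exists$ to $\mathcal L_\forall$ and from $\mathcal L_\forall$ to $\mathcal L_D$. We use them to regard each language as part of the next.

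The four lost properties are the following schemes.

$$\begin{array}{llll}
\mathrm{PI}^\forall: & D^\forall_G\varphi\to D^\forall_GD^\forall_G\varphi &\qquad \mathrm{Con}^\exists: & D^\exists_G\varphi\to\neg D^\exists_G\neg\varphi\\[2pt]
\mathrm{NI}^\forall: & \neg D^\forall_G\varphi\to D^\forall_G\neg D^\forall_G\varphi &\qquad \mathrm{NI}^\exists: & \neg D^\exists_G\varphi\to D^\exists_G\neg D^\exists_G\varphi
\end{array}$$

**Definition 3 (Inseparability).** Let $S$ be one of these schemes.

- An *$S$-frame* is a frame that validates $S$ for all groups.
- A *weak $S$-model* is a model in which the instances of $S$ with $|G|=2$ and $\varphi\in\mathcal L_\exists$ are true at all worlds.
- $S$ is *inseparable* if no decidable subset of $\mathcal L_\exists$ contains all formulas satisfiable on finite $S$-frames and only formulas satisfiable in weak $S$-models.

Every model on an $S$-frame is a weak $S$-model. The next proposition shows that inseparability covers both the semantic and the axiomatic way of imposing a scheme.

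**Proposition 1.** *Suppose $S\in\{\mathrm{PI}^\forall,\mathrm{NI}^\exists\}$ is inseparable, and let $\mathcal L$ be any of the three languages.*

1. *Validity in $\mathcal L$ is undecidable on every class of weak $S$-models that contains all models on finite $S$-frames.*
2. *Suppose $\mathcal L$ contains the modality of $S$. Let $\Lambda_S\subseteq\mathcal L$ be generated from the formulas valid on all frames and the instances of $S$, by modus ponens and necessitation for each $B_i$. Then $\Lambda_S$ is undecidable.*
3. *Validity in $\mathcal L$ is recursively enumerable on $S$-frames, but not on finite $S$-frames. Hence some formula is satisfiable on an $S$-frame and on no finite one.*

*Proof.* See the appendix. ∎

Inseparability will be proved by walking along a grid whose coordinates are *belief sets*,
$$\beta_i(w):=\{\varphi\in\mathcal L_\exists\mid w\vDash B_i\varphi\}.$$
The walk needs a substitute in $\mathcal L_\exists$ for the diamond of $D_{ij}$. Given a finite set $\Pi$ of auxiliary atoms, define
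$$\langle ij\rangle\varphi:=\neg D^\exists_{ij}\neg\varphi\wedge\bigvee_\chi\big(D^\exists_{ij}\chi\wedge\neg B_i\chi\wedge\neg B_j\chi\big),$$
where $\chi$ ranges, up to equivalence, over the propositional formulas in $\Pi$. Call $ij$ *marked at $w$* if some such $\chi$ holds throughout $C_{ij}(w)$, but neither throughout $C_i(w)$ nor throughout $C_j(w)$.

**Fact 1.**

1. *If $\beta_i(w)\subseteq\beta_i(u)$, then $\beta_i(w)=\beta_i(u)$.*
2. *If $w\vDash\langle ij\rangle\varphi$, then $\varphi$ holds somewhere in $C_{ij}(w)$. The converse holds if $ij$ is marked at $w$.*

*Proof.* The first item follows from the validity of $\neg B_i\varphi\leftrightarrow B_i\neg B_i\varphi$. For the second, (1) shows that the disjunction over $\chi$ can hold only where $ij$ is consistent. There $D^\exists_{ij}$ agrees with $D_{ij}$, which gives both directions. ∎

Now fix distinct agents $a,b$, and let $\bigcirc_a\varphi$ and $\bigcirc_b\varphi$ be fixed $\mathcal L_\exists$-expressions built from $\varphi$ and atoms in $\Pi$.

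**Definition 4 (Links and steps).** In a given model:

- A formula $\tau$ *links $i$ to $j$* if there is a function $F$ such that $\beta_j(w)=F(\beta_i(w))$ whenever $w\vDash\tau$.
- $\bigcirc_a$ is a *step* if there is a function $F_a$ on sets of formulas with the following property. Whenever $w\vDash\bigcirc_a\varphi$, some $w'\vDash\varphi$ satisfies $w'\in C_a(w')\cap C_b(w)$ and $\beta_a(w')=F_a(\beta_a(w))$. For $\bigcirc_b$, exchange $a$ and $b$.

**Definition 5 (Torus).** An *$N$-torus* is a finite frame with a valuation of $\Pi$, distinct $a$-clusters $X_m$, distinct $b$-clusters $Y_n$ and worlds $z_{m,n}\in X_m\cap Y_n$, for $m,n\in\mathbb Z_N$. It is required that $ab$ be marked at $z_{0,0}$ and that, for every valuation of the other atoms and every $\varphi$,
$$z_{m+1,n}\vDash\varphi\ \Rightarrow\ z_{m,n}\vDash\bigcirc_a\varphi,\qquad z_{m,n+1}\vDash\varphi\ \Rightarrow\ z_{m,n}\vDash\bigcirc_b\varphi.$$

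Here are the two tools.

**Proposition 2.** *Suppose $\bigcirc_a$ and $\bigcirc_b$ are steps in every weak $S$-model, and there are $N$-tori on $S$-frames for arbitrarily large $N$. Then $S$ is inseparable.*

*Proof.* See the appendix. ∎

**Proposition 3.** *Validity in $\mathcal L_D$ is decidable on the class of frames defined by any one of the following conditions. The last two assume $|A|=2$.*

- **(C1)** *$A$ is consistent at every world.*
- **(C2)** *If a group $H$ is consistent at $w$, the group $H\cup\{j\}$ is not, and $u\sim_Hw$, then $C_j(u)=C_j(w)$.*
- **(C3)** *If $A=ij$ is inconsistent both at $w$ and at $u\in C_i(w)$, then $C_j(u)=C_j(w)$.*
- **(C4)** *If $A$ is inconsistent at $w$, then its members can be named $i,j$ so that either $C_j(u)=C_j(w)$ for all $u\in C_i(w)$, or $C_i(w)$ is included in a $j$-cluster.*

*Proof.* See the appendix. ∎

With a single agent, every frame satisfies (C1) and validates all four schemes, so this case needs no further attention.

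## 3 Cautious distributed belief

### 3.1 Some basic results about the frames

By standard correspondence, a frame is a $\mathrm{PI}^\forall$-frame iff every $R^\forall_G$ is transitive, and an $\mathrm{NI}^\forall$-frame iff every $R^\forall_G$ is Euclidean. The next proposition relates these conditions to the individual agents.

**Proposition 4.**

1. *Suppose that, whenever $wR^\forall_Gu$, either $G$ is consistent at $u$ or $u\sim_Gw$. Then the frame is a $\mathrm{PI}^\forall$-frame.*
2. *If $|A|=2$, the $\mathrm{PI}^\forall$-frames are those satisfying (C3).*
3. *The $\mathrm{NI}^\forall$-frames are those satisfying (C2), and they are all $\mathrm{PI}^\forall$-frames.*

*Proof.*

(1) Let $u\in C_H(w)$, with $H$ an mcs of $G$ at $w$. If $u\sim_Gw$, the two worlds have the same $R^\forall_G$-successors. If $G$ is consistent at $u$, the successors of $u$ form the set $C_G(u)\subseteq C_H(u)=C_H(w)$. So $R^\forall_G$ is transitive.

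(2) For two agents, (C3) gives the hypothesis of item 1. Conversely, take $w,u$ as in (C3). Transitivity gives $C_j(u)\subseteq C_i(w)\cup C_j(w)$. Since $C_j(u)$ is disjoint from $C_i(u)=C_i(w)$, it meets $C_j(w)$ and so equals it.

(3) Assume (C2), and let $u\in C_H(w)$ with $H$ an mcs of $G$ at $w$. Applying (C2) to each $j\in G\setminus H$ gives $u\sim_Gw$. So $u$ and $w$ have the same successors, and $R^\forall_G$ is Euclidean and transitive.

Conversely, assume Euclidicity. Let $H$ be consistent and $G:=H\cup\{j\}$ inconsistent at $w$. We first show that $C_j(v)=C_j(w)$ for every $v\in C_H(w)$. By seriality, some mcs $J$ of $G$ at $w$ contains $j$. Pick $v'\in C_J(w)$. Since $H$ is also an mcs, Euclidicity gives $v'\in C_{J'}(v)$ for some mcs $J'$ of $G$ at $v$. If $j\notin J'$, then $J'=H$ by maximality, so $v'\in C_H(w)\cap C_j(w)=\emptyset$, which is impossible. Hence $v'\in C_j(v)\cap C_j(w)$, and these clusters are equal.

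Now let $u\sim_Hw$. Some $v\in C_H(u)$ has $C_j(v)=C_j(u)$. Indeed, if $C_G(u)\neq\emptyset$, any of its elements will do. Otherwise, apply the previous paragraph at $u$. Since $v\in C_H(u)=C_H(w)$, we get $C_j(u)=C_j(v)=C_j(w)$. ∎

**Corollary 1.** *In all three languages, validity is decidable on $\mathrm{NI}^\forall$-frames and, if $|A|\le2$, on $\mathrm{PI}^\forall$-frames.*

### 3.2 Imposing positive introspection

For an atom $e$, define
$$\mathit{dis}^e_{ij}:=(B_ie\wedge B_j\neg e)\vee(B_i\neg e\wedge B_je),\qquad\lambda^e_{ij}:=\mathit{dis}^e_{ij}\wedge\neg B_i\neg\mathit{dis}^e_{ij}.$$
So $\lambda^e_{ij}$ says that $i$ and $j$ disagree about $e$, and that $i$ considers this possible. Positive introspection for the pair then makes $i$ right about what $j$ believes in case they disagree.

**Proposition 5.** *In every weak $\mathrm{PI}^\forall$-model, $\lambda^e_{ij}$ links $i$ to $j$.*

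*Proof.* Suppose $\mathit{dis}^e_{ij}$ holds at $w$ and at $u\in C_i(w)$. Let $\ell\in\{e,\neg e\}$ be the literal that $i$ believes at $w$, and hence at $u$. At both worlds, $j$ believes $\neg\ell$ and $ij$ is inconsistent.

Take $\varphi\in\beta_j(w)$. By (1), $w\vDash D^\forall_{ij}(\ell\vee\varphi)$. By $\mathrm{PI}^\forall$ and (1), the same formula holds at $u$. Thus $u\vDash B_j(\ell\vee\varphi)$, and so $\varphi\in\beta_j(u)$. Fact 1 now gives $\beta_j(w)=\beta_j(u)$.

If $w\vDash\lambda^e_{ij}$, there is at least one such $u$. Therefore
$$\beta_j(w)=\{\varphi\mid(\mathit{dis}^e_{ij}\to B_j\varphi)\in\beta_i(w)\}.\qquad∎$$

Take three agents $a,b,c$ and two atoms $e,e'$. Define
$$\bigcirc_a\varphi:=\langle ab\rangle\Big(\langle ac\rangle(\lambda^e_{ab}\wedge\lambda^e_{bc})\ \wedge\ \langle bc\rangle\big(\lambda^e_{ca}\wedge\langle ab\rangle\varphi\big)\Big).$$
Obtain $\bigcirc_b$ by exchanging $a$ with $b$ and replacing $e$ with $e'$. The links in $\bigcirc_a$ run from $a$ through $b$ and $c$ back to $a$. The two that involve $b$ lie on a side branch, so the cluster of $b$ stays fixed along the main branch.

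**Proposition 6.** *In every weak $\mathrm{PI}^\forall$-model, $\bigcirc_a$ and $\bigcirc_b$ are steps.*

*Proof.* Let $w\vDash\bigcirc_a\varphi$. Fact 1 provides $w_0\in C_{ab}(w)$ together with

- $w_2\in C_{ac}(w_0)$ satisfying $\lambda^e_{ab}\wedge\lambda^e_{bc}$,
- $w_1\in C_{bc}(w_0)$ satisfying $\lambda^e_{ca}$, and
- $w'\in C_{ab}(w_1)$ satisfying $\varphi$.

The functions of Proposition 5 take $\beta_a(w)=\beta_a(w_2)$ to $\beta_b(w_2)$, this to $\beta_c(w_2)=\beta_c(w_1)$, and this to $\beta_a(w_1)=\beta_a(w')$. Let $F_a$ be their composition. Finally, $w'\in C_a(w_1)=C_a(w')$ and $w'\in C_b(w_1)=C_b(w)$. The case of $\bigcirc_b$ is symmetric. ∎

It remains to arrange these disagreements in a grid while keeping every group introspective.

**Proposition 7.** *Let $A=\{a,b,c\}$. For a suitable fixed $\Pi$ and every even $N\ge2$, there is an $N$-torus on a $\mathrm{PI}^\forall$-frame.*

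*Proof.* There are eight *kinds* of worlds, with indices $m,n\in\mathbb Z_N$. The table names the clusters assigned to each world. A name denotes the set of worlds in whose row it is underlined.

| world | $C_a$ | $C_b$ | $C_c$ |
|---|---|---|---|
| $h^0_{m,n}$ | $\underline{X_m}$ | $\underline{Y_n}$ | $\underline{Z_m}$ |
| $h^1_{m,n}$ | $X_{m+1}$ | $\underline{Y_n}$ | $\underline{Z_m}$ |
| $h^2_m$ | $\underline{X_m}$ | $U_m$ | $\underline{Z_m}$ |
| $h^3_m$ | $X_m$ | $\underline{U_m}$ | $Z_m$ |
| $v^0_{m,n}$ | $\underline{X_m}$ | $\underline{Y_n}$ | $\underline{Z'_n}$ |
| $v^1_{m,n}$ | $\underline{X_m}$ | $Y_{n+1}$ | $\underline{Z'_n}$ |
| $v^2_n$ | $U'_n$ | $\underline{Y_n}$ | $\underline{Z'_n}$ |
| $v^3_n$ | $\underline{U'_n}$ | $Y_n$ | $Z'_n$ |

Every cluster is non-empty and is assigned to each of its members, so this is a frame. Exchanging $a$ with $b$ and $m$ with $n$ exchanges the two halves of the table. We have
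$$X_m\cap Y_n=\{h^0_{m,n},v^0_{m,n}\},\qquad Y_n\cap Z_m=\{h^0_{m,n},h^1_{m,n}\},\qquad X_m\cap Z_m=\{h^2_m\}\cup\{h^0_{m,n}\mid n\in\mathbb Z_N\}.\tag{2}$$
Moreover, $X_{m+1}\cap Z_m=\emptyset$, and $U_m=\{h^3_m\}$ meets no other cluster. So the inconsistent groups are as follows, and symmetrically for the $v$-kinds.

- At kind $h^0$ there are none.
- At kind $h^1$ they are $ac$ and $abc$.
- At kinds $h^2$ and $h^3$ they are $ab$, $bc$ and $abc$.

*Introspection.* We check the hypothesis of Proposition 4(1). Let $wR^\forall_Gu$. If $G$ is consistent at $w$, then $u\sim_Gw$. Up to symmetry, three cases remain.

- Let $w=h^1_{m,n}$ and $G=ac$, so that $u\in X_{m+1}\cup Z_m$. The group $ac$ is inconsistent only at kinds $h^1,v^2,v^3$. The only such worlds in this union are the $h^1_{m,n'}$, and for them $u\sim_{ac}w$.
- Let $w=h^1_{m,n}$ and $G=abc$, so that $u\in(X_{m+1}\cap Y_n)\cup(Y_n\cap Z_m)$. Then $u=w$, or $u$ has kind $h^0$ or $v^0$, where $G$ is consistent.
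- Let $w\in\{h^2_m,h^3_m\}$. If $u$ is also one of these two worlds, then $u\sim_Gw$. Otherwise $u$ lies in $X_m$, $Z_m$ or $X_m\cap Z_m$, according as $G$ is $ab$, $bc$ or $abc$. Its kind is then in $\{h^0,v^0,v^1\}$, $\{h^0,h^1\}$ or $\{h^0\}$, respectively. In each case $G$ is consistent at $u$.

*The valuation.* Let $\Pi$ consist of $e$, $e'$ and one atom for each kind, true exactly at the worlds of that kind. Each intersection in (2) contains two kinds, while each of $X_m,Y_n,Z_m$ contains at least three. So a pair of agents is marked wherever its clusters are as in (2) or in the mirror image of (2).

Make $e$ true exactly on the sets $X_m\cup Z_m$ with $m$ even and on the sets $U_m$ with $m$ odd. As $m$ ranges over $\mathbb Z_N$, the sets $X_m\cup Z_m$ and $U_m$ are pairwise disjoint. So $e$ has one truth value throughout $X_m\cup Z_m$, and the opposite one throughout $U_m$ and $X_{m+1}$.

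It follows that $\mathit{dis}^e_{ab}$ and $\mathit{dis}^e_{bc}$ hold at $h^2_m\in X_m$ and at $h^3_m\in U_m$, while $\mathit{dis}^e_{ca}$ holds at $h^1_{m,n}\in Z_m$. Hence $h^2_m\vDash\lambda^e_{ab}\wedge\lambda^e_{bc}$ and $h^1_{m,n}\vDash\lambda^e_{ca}$. Treat $e'$ symmetrically.

*The steps.* Put $z_{m,n}:=h^0_{m,n}$. If $z_{m+1,n}\vDash\varphi$, the four diamonds in $\bigcirc_a\varphi$ at $z_{m,n}$ are witnessed, from left to right, by $h^0_{m,n}$, $h^2_m$, $h^1_{m,n}$ and $z_{m+1,n}$. For $\bigcirc_b\varphi$, use $v^0_{m,n}$, $v^2_n$, $v^1_{m,n}$ and $z_{m,n+1}$. All pairs involved are marked, so Fact 1 applies. ∎

**Corollary 2.** *If $|A|\ge3$, then $\mathrm{PI}^\forall$ is inseparable. In each of the three languages, validity on $\mathrm{PI}^\forall$-frames is decidable if and only if $|A|\le2$.*

*Proof.* In the torus, give any further agents the relation $R_a$. An mcs of $G$ contains either all or none of the members of $G$ that have this relation. So replacing the further agents in $G$ by $a$ does not change the sets $C_H(w)$ for the mcs $H$, and the scheme remains valid. Now apply Propositions 2, 6 and 7. The second claim follows from Proposition 1 and Corollary 1. ∎

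## 4 Bold distributed belief

### 4.1 Some basic results about the frames

As before, the decidable cases come from describing the frames in terms of the individual agents.

**Proposition 8.**

1. *The $\mathrm{Con}^\exists$-frames are those satisfying (C1).*
2. *If $|A|=2$, the $\mathrm{NI}^\exists$-frames are those satisfying (C4).*

*Proof.*

(1) Under (C1), $D^\exists_G$ quantifies over the non-empty set $C_G(w)$, so the scheme is valid. If $A$ is inconsistent at $w$, then it has two distinct mcs $H,J$ there, since every agent belongs to some mcs. By maximality, $C_H(w)\cap C_J(w)=\emptyset$. Making $p$ true exactly on $C_H(w)$ refutes the scheme.

(2) The scheme holds at $w$ for every group $G$ consistent at $w$, since $u\sim_Gw$ for all $u\in C_G(w)$. So let $G=A$ be inconsistent at $w$.

Suppose $i,j$ are as in (C4) and $w\vDash\neg D^\exists_A\varphi$. Every $u\in C_i(w)$ satisfies $u\sim_Aw$ or $C_A(u)=C_i(w)$. Either way $u\vDash\neg D^\exists_A\varphi$. Hence $w\vDash D^\exists_A\neg D^\exists_A\varphi$.

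Suppose instead that (C4) fails at $w$. For both namings $i,j$, choose $u_i\in C_i(w)$ with $C_j(u_i)\neq C_j(w)$, and then $s_i\in C_i(w)\setminus C_j(u_i)$. Make $p$ false exactly at the two worlds $s_i$, so that $w\vDash\neg D^\exists_Ap$. The cluster $C_j(u_i)$ omits $s_i$. It also omits $s_j$, since it is disjoint from $C_j(w)$. Thus $u_i\vDash B_jp$, and so $u_i\vDash D^\exists_Ap$. Neither agent believes $\neg D^\exists_Ap$ at $w$, and the scheme fails by (1). ∎

**Corollary 3.** *In all three languages, validity is decidable on $\mathrm{Con}^\exists$-frames and, if $|A|\le2$, on $\mathrm{NI}^\exists$-frames.*

### 4.2 Imposing negative introspection

Condition (C4) constrains only one of two conflicting agents. To obtain a link from $i$ to $j$, we therefore make $j$ visibly wrong about $i$. Let $r=(r_0,r_1,r_2)$ be satisfiable, pairwise incompatible propositional formulas in two atoms, indexed by $\mathbb Z_3$. Define
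$$\mu^r_{ij}:=\bigvee_{k\in\mathbb Z_3}\big(B_ir_k\wedge B_jr_{k+1}\wedge B_iB_jr_{k+1}\wedge B_jB_ir_{k+2}\big).$$

**Proposition 9.** *In every weak $\mathrm{NI}^\exists$-model, $\mu^r_{ij}$ links $i$ to $j$.*

*Proof.* Let $w$ satisfy the disjunct for $k$, so that $ij$ is inconsistent at $w$. Take $u\in C_i(w)$ and $\varphi\in\mathcal L_\exists\setminus\beta_j(w)$. Put $\psi:=r_{k+2}\vee(r_{k+1}\wedge\varphi)$.

Neither agent believes $\psi$ at $w$. By (1) and $\mathrm{NI}^\exists$, one of them believes $\neg D^\exists_{ij}\psi$. This cannot be $j$, because $w\vDash B_jB_i\psi$. So it is $i$, whence $u\vDash\neg B_j\psi$. As $u\vDash B_jr_{k+1}$, this gives $\varphi\notin\beta_j(u)$.

By Fact 1, $\beta_j(u)=\beta_j(w)$ for all $u\in C_i(w)$. Hence $\beta_j(w)=\{\varphi\mid B_j\varphi\in\beta_i(w)\}$. ∎

Take four agents $a,b,c,d$ and a copy $r'$ of $r$ in two other atoms. Let $\Pi$ consist of these four atoms, and now define
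$$\bigcirc_a\varphi:=\mu^r_{ac}\wedge\langle bc\rangle\big(\mu^r_{ca}\wedge\langle ab\rangle\varphi\big),\qquad\bigcirc_b\varphi:=\mu^{r'}_{bd}\wedge\langle ad\rangle\big(\mu^{r'}_{db}\wedge\langle ab\rangle\varphi\big).$$

**Proposition 10.**

1. *In every weak $\mathrm{NI}^\exists$-model, $\bigcirc_a$ and $\bigcirc_b$ are steps.*
2. *If $A=\{a,b,c,d\}$ and $N$ is a positive multiple of $3$, there is an $N$-torus on an $\mathrm{NI}^\exists$-frame.*

*Proof.*

(1) If $w\vDash\bigcirc_a\varphi$, there are $w_1\in C_{bc}(w)$ satisfying $\mu^r_{ca}$ and $w'\in C_{ab}(w_1)$ satisfying $\varphi$. The two links take $\beta_a(w)$ to $\beta_c(w)=\beta_c(w_1)$, and this to $\beta_a(w_1)=\beta_a(w')$. Also $w'\in C_a(w')\cap C_b(w)$. The case of $\bigcirc_b$ is symmetric.

(2) Let $W:=\mathbb Z_{2N}^2$, with columns $K_m:=\{m\}\times\mathbb Z_{2N}$ and rows $L_n:=\mathbb Z_{2N}\times\{n\}$. At the world $(m,n)$:

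- agent $a$ gets whichever of $K_m,K_{m+1}$ has even index, and $c$ gets the other;
- agent $b$ gets whichever of $L_n,L_{n+1}$ has even index, and $d$ gets the other.

This is a frame. A group is consistent iff it includes neither $ac$ nor $bd$.

Take $w=(m,n)$ and a group $G$. Form $H$ from $G$ by deleting the agent with $K_{m+1}$ if $ac\subseteq G$, and the agent with $L_{n+1}$ if $bd\subseteq G$. Then $H$ is an mcs of $G$ at $w$. The cluster of a deleted agent depends on only one coordinate, and throughout $C_H(w)$ this coordinate is that of $w$. So $u\sim_Gw$ for all $u\in C_H(w)$. If $\neg D^\exists_G\varphi$ holds at $w$, it therefore holds throughout $C_H(w)$. Thus $\mathrm{NI}^\exists$ is valid.

Let $(m,n)$ satisfy $r_m\wedge r'_n$, with indices read modulo $3$. This formula marks any pair of agents whose clusters are $K_m$ and $L_n$. At $(m,n)$, let $i$ have $K_m$ and let $j$ have $K_{m+1}$. Then $j$ has $K_{m+1}$ throughout $K_m$, and $i$ has $K_{m+2}$ throughout $K_{m+1}$. So $\mu^r_{ij}$ holds at $(m,n)$. That is, $\mu^r_{ac}$ holds on even columns and $\mu^r_{ca}$ on odd ones.

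Put $z_{m,n}:=(2m,2n)$, $X_m:=K_{2m}$ and $Y_n:=L_{2n}$. If $z_{m+1,n}\vDash\varphi$, the two diamonds in $\bigcirc_a\varphi$ at $z_{m,n}$ are witnessed by $(2m+1,2n)$ and $z_{m+1,n}$. The case of $\bigcirc_b$ is symmetric. ∎

Further agents can again be given the relation $R_a$, as in Corollary 2. Propositions 1 and 2 then give the following.

**Corollary 4.** *If $|A|\ge4$, then $\mathrm{NI}^\exists$ is inseparable. In particular, validity on $\mathrm{NI}^\exists$-frames is then undecidable in each of the three languages.*

## 5 Summary and further work

For each property that cautious or bold distributed belief loses on KD45 frames, this paper has examined the largest class of KD45 frames on which it holds. The status of validity on these classes, in each of the three languages, is as follows.

| Property | 1 or 2 agents | 3 agents | 4 or more agents |
|---|---|---|---|
| cautious positive introspection | decidable | undecidable | undecidable |
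| cautious negative introspection | decidable | decidable | decidable |
| bold consistency | decidable | decidable | decidable |
| bold negative introspection | decidable | open | undecidable |

The undecidability proofs use only bold modalities for groups of at most two agents, in formulas of bounded modal depth. By Proposition 1, they also constrain the search for axiom systems that Lindqvist et al. (2024) propose. In the undecidable cases, extending a sound and complete system for KD45 frames with the introspection scheme gives an undecidable logic. Moreover, no effective system is sound and complete for the finite frames of the scheme.

The open entry is the most immediate question. Two others are the exact complexity of the decidable cases, and whether undecidability persists for formulas that mention only individual beliefs.

## Appendix

### Proof of Proposition 1

(1) The $\mathcal L_\exists$-formulas satisfiable in such a class form a set as in Definition 3, so this set is undecidable. The translations carry this over to the other languages.

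(2) It suffices to show that $\{\varphi\in\mathcal L_\exists\mid\neg\varphi\notin\Lambda_S\}$ is a set as in Definition 3. By soundness, it contains every formula satisfiable on a finite $S$-frame.

Suppose $\varphi$ is satisfiable in no weak $S$-model. Let $\Theta$ consist of the formulas $B_{i_1}\cdots B_{i_k}\alpha$, where $k\ge0$ and $\alpha$ is one of the instances of $S$ that define weak models. Then $\Theta\cup\{\varphi\}$ is unsatisfiable, since a world satisfying it would generate a weak $S$-model. Frames are first-order definable and formulas have first-order translations. So, by compactness, $\bigwedge\Theta_0\to\neg\varphi$ is valid on all frames for some finite $\Theta_0\subseteq\Theta$. Hence $\neg\varphi\in\Lambda_S$.

(3) The $S$-frames are defined by a first-order sentence. For $\mathrm{PI}^\forall$, it says that each $R^\forall_G$ is transitive.

For $\mathrm{NI}^\exists$, suppose $\neg D^\exists_Gp\to D^\exists_G\neg D^\exists_Gp$ fails at $w$. For each mcs $H$ of $G$ at $w$, keep one $\neg p$-world in $C_H(w)$, and make $p$ true everywhere else. The antecedent stays true. The consequent stays false, because $D^\exists_G$ is monotone. So only valuations falsifying $p$ at no more than $2^{|A|}$ worlds need to be tested, and this is a first-order condition.

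Validity on $S$-frames is thus recursively enumerable. Non-validity on finite $S$-frames is recursively enumerable by exhaustive search. Since it is undecidable by item 1, its complement is not recursively enumerable. ∎

### Proof of Proposition 2

A *queue machine* has a finite alphabet $\Sigma$ and finitely many states. It starts in a state $q_0$ with an empty queue. Apart from the halting states $\mathit{acc}$ and $\mathit{rej}$, each state $q$ does one of two things:

- it *writes* a fixed symbol $\sigma$ at the back of the queue and moves to a fixed state $q'$; or
- it *reads* and removes the front symbol $\sigma$ and moves to $\delta_q(\sigma)$, blocking if the queue is empty.

These machines effectively simulate Turing machines (Manna 1974, where they are called Post machines). So no decidable set contains all accepting machines and no rejecting one. We compute from each machine a formula $\Phi$ that is satisfiable on a finite $S$-frame if the machine accepts, and in no weak $S$-model if it rejects. This proves the proposition.

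Let $\xi_0,\xi_1,\dots$ be the symbols written during the run. A *configuration* $(q,m,n)$ of the run records the state, the number $m$ of symbols read and the number $n$ of symbols written. From it, a writing state writes $\xi_n$, and a reading state reads $\xi_m$ provided $m<n$.

Outside $\Pi$, take an atom for each state, atoms $\sigma^a,\sigma^b$ for each $\sigma\in\Sigma$, and atoms $\mathit{row}$ and $\mathit{diag}$. Let $\theta$ be the conjunction of $\neg\mathit{rej}$ with

- $\mathit{row}\to\bigcirc_a\mathit{row}$;
- $\mathit{diag}\to\big(\bigcirc_a\bigcirc_b\mathit{diag}\wedge\bigwedge_\sigma(B_b\sigma^b\to B_a\sigma^a)\big)$;
- $q\to(B_b\sigma^b\wedge\bigcirc_bq')$, for each $q$ that writes $\sigma$ and moves to $q'$;
- $(q\wedge B_a\sigma^a)\to\bigcirc_a\delta_q(\sigma)$, for each reading state $q$ and each $\sigma$.

Put
$$\Phi:=\langle ab\rangle(\mathit{row}\wedge\mathit{diag}\wedge q_0)\wedge B_bB_a\theta.$$

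*Suppose the machine accepts.* Take an $N$-torus on an $S$-frame, with $N$ greater than the length of the run. Let the new atoms be true exactly as follows:

- $\mathit{row}$ at the worlds $z_{m,0}$, and $\mathit{diag}$ at the worlds $z_{n,n}$;
- $q$ at those $z_{m,n}$ for which $(q,m,n)$ is a configuration of the run;
- $\sigma^a$ on the clusters $X_k$ with $\xi_k=\sigma$, and $\sigma^b$ on the clusters $Y_k$ with $\xi_k=\sigma$.

Distinct clusters of an agent are disjoint and non-empty. So $z_{m,n}\vDash B_a\sigma^a$ iff $\xi_m$ exists and equals $\sigma$, and likewise for $B_b\sigma^b$ and $\xi_n$. By Definition 5, every conjunct of $\theta$ is then true at every world. Hence $z_{0,0}\vDash\Phi$.

*Suppose the machine rejects,* and that $w\vDash\Phi$ in a weak $S$-model. Choose $w_0\in C_{ab}(w)$ satisfying $\mathit{row}\wedge\mathit{diag}\wedge q_0$. Put
$$\Gamma_m:=F_a^m(\beta_a(w_0)),\qquad\Delta_n:=F_b^n(\beta_b(w_0)).$$
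Say that $u$ is *at position $(m,n)$* if $u\in C_{ab}(u)$, $\beta_a(u)=\Gamma_m$ and $\beta_b(u)=\Delta_n$. A world may be at several positions, and $w_0$ is at $(0,0)$.

Let $u$ be at $(m,n)$. By Definition 4, if $u\vDash\bigcirc_a\varphi$, then $\varphi$ holds at some world of $C_b(u)$ that is at $(m+1,n)$. Likewise, if $u\vDash\bigcirc_b\varphi$, then $\varphi$ holds at some world at $(m,n+1)$. We use this in three inductions.

First, for every $m$, some $\mathit{row}$-world $u_m\in C_b(w)$ is at $(m,0)$. Take $u_0:=w_0$. Given $u_m$, it satisfies $B_a\theta$ because $w\vDash B_bB_a\theta$, and so it satisfies $\theta$ because $u_m\in C_a(u_m)$. This provides $u_{m+1}$. It also shows that $\theta\in\Gamma_m$ for all $m$. Consequently, every world that is at some position satisfies $\theta$.

Second, for every $n$, some $\mathit{diag}$-world is at $(n,n)$. Hence $\sigma^b\in\Delta_n$ implies $\sigma^a\in\Gamma_n$.

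Third, for every configuration $(q,m,n)$ of the run, some $q$-world is at $(m,n)$, and $\xi_k^b\in\Delta_k$ for all $k<n$. This holds initially.

- If $q$ writes, $\theta$ gives $\xi_n^b\in\Delta_n$ and a $q'$-world at $(m,n+1)$.
- If $q$ reads, then $m<n$. So $\xi_m^b\in\Delta_m$ and therefore $\xi_m^a\in\Gamma_m$. Now $\theta$ gives a $\delta_q(\xi_m)$-world at $(m+1,n)$.

The last configuration yields a world satisfying both $\mathit{rej}$ and $\theta$, a contradiction. ∎

### Proof of Proposition 3

Two known results are used.

- The logic of functional dependence, LFD, is evaluated at an assignment $t$ in a set $\mathcal T$ of assignments into a relational structure. It has relational atoms (without equality), Boolean connectives, and formulas $[X]\psi$ and $\mathit{dep}_Xy$, where $X$ is a finite, possibly empty, set of variables. These say that every $t'\in\mathcal T$ agreeing with $t$ on $X$ satisfies $\psi$, respectively agrees with $t$ on $y$. Satisfiability in LFD is decidable (Baltag and van Benthem 2021).
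- Satisfiability is decidable for two-variable first-order logic with counting quantifiers (Grädel et al. 1997).

We decide whether $\varphi\in\mathcal L_D$ is satisfiable by viewing worlds as tuples of local states, as in Fagin et al. (1995). A *type* $\kappa$ consists of a set $P_\kappa$ of atoms of $\varphi$ and a set $T_\kappa\subseteq A$. Take a variable $x_i$ for each agent, and identify groups with sets of variables. For each type, take a relational atom $E_\kappa$ in all these variables. Define
$$\mathit{con}_G:=\neg[G]\neg\bigvee_{T_\kappa\supseteq G}E_\kappa,\qquad\mathit{Ax}:=[\emptyset]\Big(\bigvee_\kappa E_\kappa\wedge\bigwedge_{i\in A}\mathit{con}_{\{i\}}\Big).$$
Let the translation $\psi\mapsto\psi^\kappa$ commute with the connectives. Let $p^\kappa$ be $\top$ if $p\in P_\kappa$ and $\bot$ otherwise, and let
$$(D_G\psi)^\kappa:=[G]\bigwedge_{T_{\kappa'}\supseteq G}(E_{\kappa'}\to\psi^{\kappa'}).$$

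Given a model, put $t_w(x_i):=C_i(w)$ and $\mathcal T:=\{t_w\mid w\in W\}$. Let $\kappa_w$ record the atoms of $\varphi$ true at $w$ and the agents $i$ with $w\in C_i(w)$. Let $E_\kappa$ hold of exactly the tuples $t_w$ with $\kappa_w=\kappa$. Then $\mathit{Ax}$ holds.

Conversely, given a structure satisfying $\mathit{Ax}$, take as worlds the pairs $w=(t_w,\kappa_w)$ with $t_w\in\mathcal T$ and $t_w\vDash E_{\kappa_w}$. Read the valuation off $\kappa_w$, and define the relations by
$$wR_iu\quad\text{iff}\quad t_w(x_i)=t_u(x_i)\text{ and }i\in T_{\kappa_u}.\tag{3}$$
They are transitive and Euclidean, and $\mathit{Ax}$ makes them serial.

In both constructions, (3) holds and every $t\in\mathcal T$ is some $t_w$. Moreover, the pairs $(t_w,\kappa_w)$ are exactly the pairs $(t,\kappa)$ with $t\in\mathcal T$ and $t\vDash E_\kappa$. It follows that

- $w\sim_Gu$ iff $t_w$ and $t_u$ agree on $G$, since clusters are non-empty;
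- $G$ is consistent at $w$ iff $t_w\vDash\mathit{con}_G$;
- $w\vDash\psi$ iff $t_w\vDash\psi^{\kappa_w}$, by induction on the subformulas $\psi$ of $\varphi$.

Hence $\varphi$ is satisfiable under a frame condition iff $\mathit{Ax}\wedge\gamma\wedge\bigvee_\kappa(E_\kappa\wedge\varphi^\kappa)$ is satisfiable, provided $\gamma$ expresses the condition under this correspondence. Conditions (C1) and (C2) are expressed in LFD by
$$[\emptyset]\mathit{con}_A\qquad\text{and}\qquad[\emptyset]\bigwedge_{H,j}\big((\mathit{con}_H\wedge\neg\mathit{con}_{H\cup\{j\}})\to\mathit{dep}_Hx_j\big).$$

For $A=\{a,b\}$, treat $\mathcal T$ as a binary predicate. Each $[X]$ becomes a universal quantifier over the variables outside $X$, relativised to $\mathcal T$. So formulas without $\mathit{dep}$ become two-variable formulas. Define, with free variables $x_a,x_b$,
$$\mathit{inc}:=\mathcal T\wedge\neg\mathit{con}_A,\qquad\mathit{in}_i:=\mathcal T\wedge\bigvee_{i\in T_\kappa}E_\kappa,\qquad\mathit{only}_i:=\mathcal T\wedge\bigvee_{T_\kappa=\{i\}}E_\kappa.$$
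Let $(i,j)$ range over the two orderings of $A$. Then (C3) is expressed by
$$\bigwedge_{(i,j)}\forall x_i\big(\exists x_j(\mathit{inc}\wedge\mathit{in}_i)\to\exists^{\le1}x_j\,\mathit{inc}\big).$$
The alternative in (C4) says that all worlds of $C_i(w)$ have the same $j$-cluster, and that this cluster either is $C_j(w)$ or contains them all. So (C4) is expressed by
$$\forall x_a\forall x_b\Big(\mathit{inc}\to\bigvee_{(i,j)}\big((\exists^{\le1}x_j\,\mathit{in}_i)\wedge(\mathit{in}_i\vee\neg\exists x_j\,\mathit{only}_i)\big)\Big).$$
Both sentences belong to two-variable logic with counting. ∎
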